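# Fair ranking from clicks alone, and the price of hidden exposure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual ranking bandits whose objective is a concave function of the clicks and exposures that items receive. We determine the minimax regret when clicks are the only feedback and the position weights are an unknown, arbitrary function of the context. With $m$ items, $k$ slots, a class of $N$ value functions bounded away from zero, and a weight $\beta$ on exposure, the average regret after $T$ rounds is of order

$$\sqrt{\frac{m(k+\ln N)}{T}}+\Big(\frac{\beta^2k^2\ln N}{T}\Big)^{1/3}.$$

The first term is tight up to logarithms and the second up to constants. Fairness measured on clicks can thus be learned at rate $T^{-1/2}$, while fairness of exposure cannot. The slow rate holds for every nontrivial exposure penalty of moderate weight, smooth or not, but its coefficient does not grow with the number of items. Our algorithm never estimates the position weights. It combines a new sampling rule for rankings with a partial likelihood and occasional swaps into the first slot.

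## 1 Introduction

A ranking distributes the attention of users among the producers of items. Fairness of exposure asks that this attention be shared equitably, at a limited cost in user utility (Singh & Joachims, 2018; Biega et al., 2018). Do et al. (2023) cast this trade-off as a contextual bandit with concave rewards and obtained regret $\tilde O(T^{-1/2})$. Their learner is told which items each user examined, and they leave open the case where it is not.

That case is the usual one in learning to rank. A click log does not distinguish an item that was rejected from an item that was never seen. When the goal is to maximize clicks, this ambiguity does not affect the rate in $T$ (Lattimore et al., 2018; Li et al., 2019), because sorting items only requires the ratios of their values. Trading clicks against exposure also requires their scale. Moreover, the learner cannot observe the quantity that it is trying to equalize.

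We give *the minimax regret of fair contextual ranking from clicks alone*, to our knowledge the first regret guarantee for this problem. Vanishing regret is attainable with arbitrary context-dependent position weights, but the optimal rate is $T^{-1/3}$. We also prove a dichotomy: an exposure penalty of moderate weight either ignores how exposure is divided among items, or forces this rate.

The main difficulty is to obtain the right dependence on the other parameters. Our algorithm compares items at rate $T^{-1/2}$ in all slots at once, and pays the slow rate only to calibrate the items that it displays. The slow term is therefore *independent of the size of the catalog*, and it vanishes for objectives defined on clicks.

**Related work.** Besides Do et al. (2023), the closest works study unknown examination probabilities without fairness or contexts (Zoghi et al., 2017; Lattimore et al., 2018; Li et al., 2019). Table 1 compares the guarantees. Appendix A discusses further work and the origin of our tools.

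*Table 1: Average regret. The first two rows assume linear values in dimension $d$. The last two treat the lower bound on values as a constant.*

| | Feedback | Objective | Contexts | Regret |
|---|---|---|---|---|
| Do et al. (2023) | clicks and exposures | concave in utility and exposures | yes | $\tilde O(dk/\sqrt T)$ |
| Li et al. (2019) | clicks | total clicks | no | $\tilde O(k\sqrt{d/T})$ |
| Theorem 1 | clicks | concave in clicks | yes | $\tilde\Theta(\sqrt{m(k+\ln N)/T})$ |
| Theorem 1 | clicks | concave in clicks and exposures | yes | the above $+\ \Theta((\beta^2k^2\ln N/T)^{1/3})$ |

## 2 Maximization of concave rewards with hidden exposure

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\mathbf 1_S$ for the indicator vector of a set $S$. Products, quotients, square roots and logarithms of vectors act coordinatewise.

**Setting.** A ranking $a=(a_1,\dots,a_k)$ lists $k\ge2$ distinct items of $[m]$. At round $t$, the environment draws a context $x_t$ and an examination vector $e_t\in\{0,1\}^k$ from an unknown distribution $P$, independently of the past. The position weights are $b_\ell(x)=\mathbb E[e_\ell\mid x]$, with $b_{k+1}=0$. The coordinates of $e_t$ may be correlated.

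The learner sees $x_t$ and displays a ranking $a_t$. Each examined slot $\ell$ is clicked independently with probability $v_{a_{t,\ell}}(x_t)$, and the other slots are not clicked. The learner observes only the clicks $c_t\in\{0,1\}^k$. The reward $r_t=(r^c_t,r^e_t)\in\{0,1\}^{2m}$ records which items were clicked and which were exposed:

$$r^c_{t,i}=\sum_\ell c_{t,\ell}\mathbb 1\{a_{t,\ell}=i\},\qquad r^e_{t,i}=\sum_\ell e_{t,\ell}\mathbb 1\{a_{t,\ell}=i\}.$$

**Assumption A.** For all $x$, $1=b_1(x)\ge\dots\ge b_k(x)$. The value function $v$ belongs to a known class $\mathcal F$ of at most $N$ functions with values in $[\nu,1]^m$, where $\nu>0$ and $N\ge2$.

**Assumption B.** The known objective $f:\mathbb R^{2m}\to\mathbb R$ is concave, and for some $\beta\in[0,1]$,
$$|f(y,z)-f(y',z')|\le\|y-y'\|_1+\beta\|z-z'\|_1 .$$

The conditions $b_1=1$ and $\nu>0$ make exposure identifiable. Without a normalization, $(b,v)$ and $(b/2,2v)$ give the same click rates. If $v=0$, there is no feedback. Throughout,
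$$\bar\beta=\beta/\nu,\qquad L=1+\bar\beta,\qquad C_\nu=2+2\ln(1/\nu).$$

**Example 1 (Fairness of exposure).** The main objective of Do et al. (2023) is
$$f(y,z)=\sum_i y_i-\beta\,\mathrm{Gini}(z),\qquad \mathrm{Gini}(z)=\frac1m\sum_{i<j}|z_i-z_j|. \tag{1}$$

**Example 2 (Fairness of impact).** One can instead apply a concave welfare function to the clicks that items receive, in the spirit of Saito & Joachims (2022). Lipschitz objectives of this kind have $\beta=0$.

**The learning problem.** Let $f^*$ be the supremum of $f(\mathbb E[r])$ over stationary randomized policies. The regret is
$$R_T=f^*-f(\bar r_T),\qquad \bar r_T=\frac1T\sum_{t=1}^T r_t .$$
The minimax regret is $R^*_T=\sup_{\mathcal F,f}\inf_{\text{learner}}\sup_{P,v}\mathbb E[R_T]$ under Assumptions A and B. Let $T_0=8(L^2m+8\bar\beta^2k^2)\ln N$.

**Theorem 1.** *Let $\nu\le1/5$, $\beta\le1/8$, $m\ge3k$ and $T\ge T_0$. There are a universal $c>0$ and a constant $C$ depending only on $\nu$ such that*
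$$R^*_T\ \ge\ c\left[\sqrt{\frac{mk}T}+\sqrt{\frac{m\ln N}{T\ln m}}+\Big(\frac{\beta^2k^2\ln N}{T}\Big)^{1/3}\right],$$
$$R^*_T\ \le\ C\left[\sqrt{\frac{mk}T}+\ln T\sqrt{\frac{m\ln N}{T}}+\Big(\frac{\beta^2k^2\ln N}{T}\Big)^{1/3}\right].$$

Section 3 gives the upper bound and Section 4 the lower bound.

## 3 A reduction-based algorithm for click feedback

We first reduce the concave problem to a scalar one. We then describe how to sample rankings and how to learn the values. Full proofs are in Appendix B.

### 3.1 Reduction to scalar rewards with estimated exposures

The learner maintains prices $\theta_t=(w_t,g_t)\in\Theta=[-1,1]^m\times[-\beta,\beta]^m$ for clicks and exposures. The score of item $i$ is $q_{t,i}=w_{t,i}v_i(x_t)+g_{t,i}\in[-2,2]$, and the scalar regret is
$$R^{\rm scal}_T=\mathbb E\sum_{t=1}^T\Big(\max_a\sum_\ell b_\ell(x_t)q_{t,a_\ell}-\sum_\ell b_\ell(x_t)q_{t,a_{t,\ell}}\Big).$$

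Before seeing the clicks, the learner forms a prediction $\hat v_t\in[\nu,1]^m$ of $v(x_t)$. It replaces the partly hidden reward by $\hat r_t=(r^c_t,\ r^c_t/\hat v_t)$. Let $\mathcal K$ be the set of vectors in $[0,1]^{2m}$ whose two halves each sum to at most $k$, and let $s_t=(s_t^c,s_t^e)$ maximize $f(s)-\langle\theta_t,s\rangle$ over $\mathcal K$. Starting from $\theta_1=0$, with $\eta=\sqrt{m/(kT)}$, the prices follow
$$w_{t+1}=\mathrm{clip}_{[-1,1]}\big(w_t-\eta(\hat r^c_t-s^c_t)\big),\qquad g_{t+1}=\mathrm{clip}_{[-\beta,\beta]}\big(g_t-\eta\beta\nu(\hat r^e_t-s^e_t)\big).\tag{2}$$

**Lemma 2.** *Let $M_T=\mathbb E\sum_{t,\ell}\big|\sqrt{v_{a_{t,\ell}}(x_t)}-\sqrt{\hat v_{t,a_{t,\ell}}}\big|$. For any rule choosing the predictions and rankings,*
$$T\,\mathbb E[R_T]\le R^{\rm scal}_T+4\bar\beta M_T+3L\sqrt{mkT}.$$

### 3.2 Cumulative inverse gap weighting

We fix a round and drop $t$ and $x_t$. Summation by parts writes the scalar regret of a ranking $a$ as a convex combination:
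$$\sum_{\kappa=1}^k(b_\kappa-b_{\kappa+1})\,\mathrm{Reg}_\kappa(a),\qquad \mathrm{Reg}_\kappa(a)=\max_{|S|=\kappa}\sum_{i\in S}q_i-\sum_{\ell\le\kappa}q_{a_\ell}.\tag{3}$$
Since $b$ is unknown, one sampling rule must work for every depth $\kappa$.

Let $\hat q=w\hat v+g$, $\gamma\ge m$ and $\lambda_0=+\infty$. We fill the slots from the top. At slot $\ell$, let $U_\ell$ be the set of unused items, and draw $a_\ell$ from
$$p_{\ell,j}=\frac1{\gamma(\lambda_\ell-\hat q_j)}-\frac1{\gamma(\lambda_{\ell-1}-\hat q_j)},\qquad j\in U_\ell. \tag{4}$$
Here $\lambda_\ell$ is the unique point of $(\max_{j\in U_\ell}\hat q_j,\ \lambda_{\ell-1})$ at which these numbers sum to one. It exists because the sum decreases continuously from $+\infty$ to $0$ on that interval. We set $p_{\ell,j}=0$ outside $U_\ell$.

Write $\Delta_{\ell,j}=\lambda_\ell-\hat q_j$ for the gap. The rule makes the *cumulative* probability offered to an unused item inversely proportional to its current gap.

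**Lemma 3.** *The rule (4) satisfies:*

*(a) $\sum_{\ell'\le\ell}\min(p_{\ell',i},p_{\ell',j})=1/(\gamma\max(\Delta_{\ell,i},\Delta_{\ell,j}))$ for all $i,j\in U_\ell$;*

*(b) $p_{1,j}\ge1/(5\gamma)$ for all $j$;*

*(c) $\mathbb E\sum_\ell\Delta_{\ell,a_\ell}\le(m/\gamma)\ln(5e\gamma k)$.*

Clicks in the first slot reveal values, while clicks in lower slots reveal them only up to a common factor. We measure the error of a vector $u\in[\nu,1]^m$ accordingly. Let $H_i(u)=(\sqrt{v_i}-\sqrt{u_i})^2$ and
$$D_1(u)=\sum_ip_{1,i}H_i(u),\qquad D_\ell(u)=\sum_ip_{\ell,i}\big(\sqrt{v_i}-\sqrt{\rho_\ell u_i}\big)^2\quad(\ell\ge2),$$
where $\rho_\ell=\rho_\ell(u)=\langle p_\ell,v\rangle/\langle p_\ell,u\rangle$. Let $S_\kappa(u)=\sum_{\ell\le\kappa}D_\ell(u)$. The next lemma is our main technical tool.

**Lemma 4.** *Let $\mu$ be a distribution on $[\nu,1]^m$ and let $\hat v=\exp(\mathbb E_{u\sim\mu}\ln u)$. For every realization $a$ of (4) and every $\kappa$, with $\zeta_\kappa=\mathbb E_{u\sim\mu}\min(1,S_\kappa(u))$,*
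$$\mathrm{Reg}_\kappa(a)\le5\sum_{\ell=1}^k\Delta_{\ell,a_\ell}+200L^2C_\nu\gamma\,\zeta_\kappa+6\bar\beta\sum_{\ell=1}^k\sqrt{H_{a_\ell}(\hat v)}.$$

*Proof sketch (full proof in Appendix B.3).* Pair each wrongly displayed item with a wrongly omitted one. By Lemma 3(a), the two were compared in earlier slots with a weight inversely proportional to the larger of their gaps. This controls the error in their ratio. The error in their common scale matters only through the exposure prices, and can be measured on the displayed item. ∎

### 3.3 Learning values without the position weights

A *predictor* outputs, after seeing $x_t$, a distribution $\mu_t$ on $[\nu,1]^m$.

> **Algorithm 1: fair ranking from clicks.** Input: $\gamma\ge m$, $\alpha\in[0,1/2]$, a predictor. For $t=1,\dots,T$:
> 1. Observe $x_t$, obtain $\mu_t$, and set $\hat v_t=\exp(\mathbb E_{u\sim\mu_t}\ln u)$.
> 2. Draw a draft ranking from (4) with scores $w_t\hat v_t+g_t$.
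> 3. With probability $\alpha$, declare a *swap round*: exchange the item in slot 1 with the item in a uniformly random slot.
> 4. Display the result $a_t$, observe $c_t$, update the prices by (2), and send the loss (5) to the predictor.

The loss is convex in $\ln u$ and does not involve $b$:
$$\mathcal L_t(u)=u_{a_{t,1}}-c_{t,1}\ln u_{a_{t,1}}-\mathbb 1\{\text{not a swap round}\}\sum_{\ell\ge2}c_{t,\ell}\ln\frac{u_{a_{t,\ell}}}{\langle p_{t,\ell},u\rangle}.\tag{5}$$

With $\mathbb E_a$ the expectation over the draft of round $t$, define
$$I_t=\mathbb E_a\sum_\kappa(b_\kappa-b_{\kappa+1})\zeta_\kappa,\qquad J_t=\mathbb E_a\mathbb E_{u\sim\mu_t}\frac1k\sum_\ell H_{a_\ell}(u),$$
and let $\mathcal E_T=\mathbb E\sum_t\big((1-\alpha)I_t+\alpha J_t\big)$ be the estimation error.

**Lemma 5.** *(a) Let $\mu_t$ be the law of $u(x_t)$, where $u\in\mathcal F$ has weight proportional to $\exp(-\frac14\sum_{s<t}\mathcal L_s(u(x_s)))$. Then $\mathcal E_T\le8\ln N$.*

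*(b) Let $\mu_t$ be the point mass at the output $\hat v_t$ of an online regression oracle such that $\mathbb E\sum_t(\mathcal L_t(\hat v_t)-\mathcal L_t(v(x_t)))\le R_{\rm oracle}$. Then $\mathcal E_T\le R_{\rm oracle}$.*

**Theorem 6.** *Under Assumptions A and B, suppose that the predictor guarantees $\mathcal E_T\le\mathcal E$, where $\mathcal E\ge1$, and that $T\ge(L^2m+8\bar\beta^2k^2)\mathcal E$. With $\gamma=L^{-1}\sqrt{mT/\mathcal E}$ and $\alpha=(\bar\beta^2k^2\mathcal E/T)^{1/3}$, Algorithm 1 satisfies*
$$\mathbb E[R_T]\le3L\sqrt{\frac{mk}T}+L\big(5\ln(5eT^2)+400C_\nu\big)\sqrt{\frac{m\mathcal E}T}+\big(4+10\sqrt{C_\nu}\big)\Big(\frac{\bar\beta^2k^2\mathcal E}T\Big)^{1/3}.$$

Taking $\mathcal E=8\ln N$ gives the upper bound of Theorem 1. When $\beta=0$, there are no swaps and $\nu$ enters only through a logarithm. Apart from the predictor, a round requires $k$ one-dimensional root searches and one concave maximization over $\mathcal K$. The predictor of Lemma 5(a) enumerates $\mathcal F$, and Appendix B.4 extends it to infinite classes by covering.

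## 4 Lower bounds for fairness of exposure

Exposure vectors lie in
$$\mathcal Z=\Big\{z\in[0,1]^m:1\le\sum_iz_i\le k\Big\}=\mathrm{conv}\{\mathbf 1_S:1\le|S|\le k\}.$$
We consider the standard form of objective, $f(y,z)=\sum_iy_i+\phi(z)$ with $\phi$ concave and continuous on $\mathcal Z$. In this section $m\ge3$ and $\nu\le1/5$.

**Theorem 7.** *Suppose that $\phi$ has, at some interior point of $\mathcal Z$, a supergradient $g$ with $0<\max_ig_i-\min_ig_i\le1/4$. There is $c_\phi>0$ such that, for all large $T$, there are two instances on one of which any given learner has $\mathbb E[R_T]\ge c_\phi T^{-1/3}$.*

*Proof sketch (full proof in Appendix C).* One item clearly belongs in the first slot. Two others compete for the second slot, one with a higher value and the other with a higher exposure price. Multiplying their values by $1\pm\varepsilon$ and dividing $b_2$ by the same factor changes the winner but no click rate. The learner must either displace the first item about $\varepsilon^{-2}$ times, or lose an amount of order $\varepsilon$ per round. ∎

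These instances have a fixed finite set of contexts, so their values are linear in one-hot features. For Lipschitz $\phi$, the algorithm of Do et al. (2023) would achieve $\tilde O(T^{-1/2})$ on them if exposures were revealed.

**Corollary 8.** *(a) Theorem 7 applies to every symmetric $\phi$ for which equal exposure is the unique maximizer among vectors of the same total. This includes Gini and variance penalties and sums of a strictly concave function, with any positive weight.*

*(b) Suppose that $f$ satisfies Assumption B with $\beta\le1/8$, and fix $m,k,N,\nu$. If $\phi$ depends only on $\sum_iz_i$ on $\mathcal Z$, the minimax regret for $f$ is $\tilde O(T^{-1/2})$. Otherwise it is $\Theta(T^{-1/3})$.*

The next result gives the dependence on the other parameters.

**Theorem 9.** *Under the conditions of Theorem 1, every learner has worst-case expected regret:*

*(a) $\Omega\big((\beta^2k^2\ln N/T)^{1/3}\big)$ for the objective (1), if $\beta kT\ge2048\log_2N$;*

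*(b) $\Omega\big(\sqrt{m\ln N/(T\ln m)}\big)$ for the total number of clicks, if $N\ge m$;*

*(c) $\Omega(\sqrt{mk/T})$ for a concave function of clicks.*

This proves the lower bound of Theorem 1. Indeed, if the condition in (b) fails, its term is dominated by that of (c). If the condition in (a) fails, its term is $O(\ln N/T)$, which is dominated by that of (b).

## 5 Conclusion

We determined the minimax regret of fair contextual ranking from clicks. Hiding exposures changes the rate from $T^{-1/2}$ to $T^{-1/3}$, and no method of estimating position weights can avoid this. A designer who needs the faster rate can log exposures or define fairness on clicks.

Our bounds hold in expectation for a known horizon, and we have not determined their optimal dependence on $\nu$. Another open problem is to reach the same rates with an offline regression oracle.

## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
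- A. Agarwal, M. Dudík, S. Kale, J. Langford and R. Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.
- S. Agrawal and N. Devanur. Bandits with concave rewards and convex knapsacks. EC, 2014.
- A. Biega, K. Gummadi and G. Weikum. Equity of attention: amortizing individual fairness in rankings. SIGIR, 2018.
- N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Regret minimization under partial monitoring. Mathematics of Operations Research, 2006.
- X. Chen, S. Dai, J. Lyu and Y. Zhou. Learning in position-aware multinomial logit bandits: from multiplicative to general position effects. arXiv:2605.17238, 2026.
- D. R. Cox. Partial likelihood. Biometrika, 1975.
- V. Do, E. Dohmatob, M. Pirotta, A. Lazaric and N. Usunier. Contextual bandits with concave rewards, and an application to fair ranking. ICLR, 2023.
- Z. Fang, A. Agarwal and T. Joachims. Intervention harvesting for context-dependent examination-bias estimation. SIGIR, 2019.
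- D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- T. Joachims, A. Swaminathan and T. Schnabel. Unbiased learning-to-rank with biased feedback. WSDM, 2017.
- J. Kwon and V. Perchet. Online learning and Blackwell approachability with partial monitoring: optimal convergence rates. AISTATS, 2017.
- P. Lagrée, C. Vernade and O. Cappé. Multiple-play bandits in the position-based model. NeurIPS, 2016.
- T. Lattimore, B. Kveton, S. Li and C. Szepesvári. TopRank: a practical algorithm for online stochastic ranking. NeurIPS, 2018.
- S. Li, T. Lattimore and C. Szepesvári. Online learning to rank with features. ICML, 2019.
- M. Morik, A. Singh, J. Hong and T. Joachims. Controlling fairness and bias in dynamic learning-to-rank. SIGIR, 2020.
- Y. Saito and T. Joachims. Fair ranking as fair division: impact-based individual fairness in ranking. KDD, 2022.
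- A. Singh and T. Joachims. Fairness of exposure in rankings. KDD, 2018.
- T. Yasuda, A. Nakamura and D. H. Nguyen. Ranking bandits for carousel interfaces with observable browsing depth. arXiv:2610.05220, 2026.
- T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. Annals of Statistics, 2006.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
- M. Zoghi, T. Tunys, M. Ghavamzadeh, B. Kveton, C. Szepesvári and Z. Wen. Online learning to rank in stochastic click models. ICML, 2017.

## A Related work

Lagrée et al. (2016) and Morik et al. (2020) take examination probabilities as given, and Yasuda et al. (2026) observe the browsing depth. Chen et al. (2026) allow unknown position effects in a multinomial logit model with a scalar objective. Joachims et al. (2017) and Fang et al. (2019) estimate position weights for offline learning. We borrow the swap intervention from the former, and use it to calibrate values.

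Cumulative regret of order $T^{2/3}$ caused by costly informative actions is classical in partial monitoring (Cesa-Bianchi et al., 2006). The same exponent governs approachability in finite games with partial monitoring (Kwon & Perchet, 2017). Our lower bounds locate this mechanism inside fair ranking. Theorem 9(b) is the construction of Agarwal et al. (2012), included for completeness.

The update (2) follows the dual approach of Agrawal & Devanur (2014). In the first slot, (4) is a form of inverse gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020). Cancelling an unknown multiplicative factor by conditioning on an event is the idea of partial likelihood (Cox, 1975). The potential argument of Lemma 5(a) follows Zhang (2006).

## B Proofs of Section 3

### B.1 Proof of Lemma 2

Let $\psi(\theta)=\max_{s\in\mathcal K}(f(s)-\langle\theta,s\rangle)$. The mean reward $s$ of any stationary policy satisfies $f(s)\le\psi(\theta_t)+\langle\theta_t,s\rangle$. Since $x_t$ is independent of $\theta_t$, it also satisfies $\mathbb E\langle\theta_t,s\rangle\le\mathbb E\max_a\sum_\ell b_\ell(x_t)q_{t,a_\ell}$. Hence
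$$Tf^*\le\mathbb E\sum_t\big(\psi(\theta_t)+\langle\theta_t,r_t\rangle\big)+R^{\rm scal}_T.\tag{6}$$

The update (2) is projected subgradient descent on the convex functions $\psi+\langle\cdot,\hat r_t\rangle$. The two blocks of the subgradient have squared norms at most $2k$ and $2k/\nu^2$. Descent from zero with step $\eta'$ and subgradients $G_t$ satisfies $\sum_t\langle G_t,\theta_t-\theta\rangle\le\|\theta\|_2^2/(2\eta')+\frac{\eta'}2\sum_t\|G_t\|_2^2$ (Zinkevich, 2003). Applied to each block, this bounds the regret by $L(m/(2\eta)+\eta kT)=\frac32L\sqrt{mkT}$.

Compare with a supergradient $\theta\in\Theta$ of $f$ at $\bar r_T$, for which $\psi(\theta)+\langle\theta,\bar r_T\rangle=f(\bar r_T)$. With $Z_t=\hat r_t^e-r_t^e$, we get
$$\sum_t\big(\psi(\theta_t)+\langle\theta_t,r_t\rangle\big)\le Tf(\bar r_T)+\beta\Big\|\sum_tZ_t\Big\|_1-\sum_t\langle g_t,Z_t\rangle+\tfrac32L\sqrt{mkT}.\tag{7}$$

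Let $\bar Z_t$ be the mean of $Z_t$ given the past, $x_t$, $\hat v_t$ and $a_t$. Its coordinate for the item $i$ in slot $\ell$ is $b_\ell(v_i/\hat v_i-1)$, and its other coordinates vanish. Thus $\mathbb E\sum_t\|\bar Z_t\|_1\le2M_T/\nu$. The vectors $Z_t-\bar Z_t$ are martingale differences and $\|Z_t\|_2^2\le k/\nu^2$, so $\mathbb E\|\sum_t(Z_t-\bar Z_t)\|_1\le\sqrt{mkT}/\nu$.

The two terms of (7) involving $Z_t$ therefore have total expectation at most $4\bar\beta M_T+\bar\beta\sqrt{mkT}$. Combining with (6) finishes the proof. ∎

### B.2 Proof of Lemma 3

(a) The probability $p_{\ell',j}=\int_{\lambda_{\ell'}}^{\lambda_{\ell'-1}}\frac{d\lambda}{\gamma(\lambda-\hat q_j)^2}$ increases with $\hat q_j$. The minimum is thus always attained by the item of lower score, and the sum telescopes.

(b) The item of highest score has $p_{1,j}\ge1/m$, so $\lambda_1-\max_j\hat q_j\le m/\gamma\le1$. Scores differ by at most 4, so every $\Delta_{1,j}$ is at most 5.

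(c) For $j\in U_\ell$, let $\Lambda_{\ell,j}=\sum_{\ell'\le\ell}p_{\ell',j}=1/(\gamma\Delta_{\ell,j})$. Then
$$\mathbb E\sum_\ell\Delta_{\ell,a_\ell}=\frac1\gamma\,\mathbb E\sum_j\sum_{\ell:\,j\in U_\ell}\frac{p_{\ell,j}}{\Lambda_{\ell,j}} .$$
In the inner sum, the first term is 1 and each later term is at most $\ln(\Lambda_{\ell,j}/\Lambda_{\ell-1,j})$. The claim follows from $1/(5\gamma)\le\Lambda_{\ell,j}\le k$. ∎

### B.3 Proof of Lemma 4

We need two lemmas. In the first, the distributions $p_\ell$ are held fixed.

**Lemma 10.** *If $\bar u$ is the geometric mean of a distribution $\mu'$ on $[\nu,1]^m$, then $H_i(\bar u)\le C_\nu\mathbb E_{\mu'}H_i(u)$ and $D_\ell(\bar u)\le C_\nu\mathbb E_{\mu'}D_\ell(u)$.*

*Proof.* Let $\mathrm{kl}(y,z)=y\ln(y/z)-y+z$. We use the standard comparison
$$(\sqrt y-\sqrt z)^2\le\mathrm{kl}(y,z)\le\big(2+\ln\max(1,y/z)\big)(\sqrt y-\sqrt z)^2.\tag{8}$$
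To check it, take $z=1$ and $y=\tau^2$, so that $\mathrm{kl}=2\tau^2\ln\tau-\tau^2+1$. The lower bound follows from $\ln\tau\ge1-1/\tau$. The upper bound is Taylor's formula at $\tau=1$, with second derivative $4+4\ln\tau$.

Since $\mathrm{kl}(v_i,u_i)$ is convex in $\ln u_i$, Jensen's inequality and (8) give the claims for $H_i$ and $D_1$. For $\ell\ge2$, we have
$$\sum_ip_{\ell,i}\mathrm{kl}(v_i,\rho_\ell u_i)=\min_{\rho>0}\sum_ip_{\ell,i}\mathrm{kl}(v_i,\rho u_i).$$
This is convex in $\ln u$, as a partial minimum of a jointly convex function of $(\ln\rho,\ln u)$. The same argument applies, with $v_i/(\rho_\ell u_i)\le\nu^{-2}$. ∎

For two items $i,j$, define
$$h_{ij}(u)=\min_{\rho\ge0}\big[(\sqrt{v_i}-\sqrt{\rho u_i})^2+(\sqrt{v_j}-\sqrt{\rho u_j})^2\big]=(v_i+v_j)\sin^2\vartheta,$$
where $\vartheta\in[0,\pi/2]$ is the angle between $(\sqrt{v_i},\sqrt{v_j})$ and $(\sqrt{u_i},\sqrt{u_j})$. The latter vector has polar angle $\arctan\exp(\frac12(\ln u_j-\ln u_i))$. Since $\arctan\circ\exp$ is $\frac12$-Lipschitz,
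$$\big|\sqrt{h_{ij}(u)}-\sqrt{h_{ij}(u')}\big|\le\|\ln u-\ln u'\|_\infty.\tag{9}$$

**Lemma 11.** *Write $H_i=H_i(\hat v)$ and $h=h_{ij}(\hat v)$. For some $\rho\in[1/4,4]$,*
$$q_j-q_i\le\rho(\hat q_j-\hat q_i)+9L\sqrt h+6\bar\beta\sqrt{H_i}+3(H_i+H_j).$$

*Proof.* Let $V=(\sqrt{v_i},\sqrt{v_j})$ and $\hat V=(\sqrt{\hat v_i},\sqrt{\hat v_j})$. Norms are Euclidean.

Suppose first that $\|V\|/\|\hat V\|\notin[1/2,2]$. Then $\|V\|+\|\hat V\|\le3\|V-\hat V\|$. By Cauchy–Schwarz,
$$|v_i-\hat v_i|+|v_j-\hat v_j|\le\|V-\hat V\|\,\|V+\hat V\|\le3(H_i+H_j),$$
and the claim holds with $\rho=1$.

Otherwise take $\sqrt\rho=\|V\|/\|\hat V\|$. The vectors $V$ and $\sqrt\rho\hat V$ have the same length, so
$$\|V-\sqrt\rho\hat V\|=2\|V\|\sin(\vartheta/2)\le\sqrt{2h}.$$
Cauchy–Schwarz and $\|V\|\le\sqrt2$ give $|v_i-\rho\hat v_i|+|v_j-\rho\hat v_j|\le4\sqrt h$. The first coordinate gives $|1-\sqrt\rho|\sqrt{\hat v_i}\le\sqrt{H_i}+\sqrt{2h}$, and hence
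$$|1-\rho|\le3(\sqrt{H_i}+\sqrt{2h})/\sqrt\nu .$$
Insert both bounds in the identity $q=\rho\hat q+w(v-\rho\hat v)+(1-\rho)g$, using $|g_j-g_i|\le2\beta$ and $\beta/\sqrt\nu\le\bar\beta$. ∎

*Proof of Lemma 4.* Fix $a$ and $\kappa$, and write $\zeta=\zeta_\kappa$. If $\zeta>1/2$, then $\mathrm{Reg}_\kappa(a)\le4k\le8\gamma\zeta$ and we are done. Assume $\zeta\le1/2$.

**Step 1: Removing poor predictions.** The set $G=\{u:S_\kappa(u)\le1\}$ has $\mu(G)\ge1-\zeta\ge1/2$. Let $\tilde u$ be the geometric mean of $\mu(\cdot\mid G)$. By Lemma 10, and because each $\ln u_i$ ranges over an interval of length $\ln(1/\nu)$,
$$S_\kappa(\tilde u)\le2C_\nu\zeta,\qquad\|\ln\tilde u-\ln\hat v\|_\infty\le C_\nu\zeta/2.\tag{10}$$

**Step 2: One pair.** Let $S^*$ be an optimal set of size $\kappa$. Match each $i=a_\ell\notin S^*$ with $\ell\le\kappa$ to a distinct $j\in S^*\setminus\{a_1,\dots,a_\kappa\}$. Then $\mathrm{Reg}_\kappa(a)$ is the sum of $q_j-q_i$ over these disjoint pairs.

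Both $i$ and $j$ belong to $U_\ell$. Let $\Delta=\max(\Delta_{\ell,i},\Delta_{\ell,j})$. For $\rho\in[1/4,4]$,
$$\rho(\hat q_j-\hat q_i)\le4\Delta_{\ell,i}-\Delta_{\ell,j}/4\le5\Delta_{\ell,i}-\Delta/4 .$$
By (9), (10) and the AM–GM inequality,
$$9L\sqrt{h_{ij}(\hat v)}\le\frac\Delta4+\frac{81L^2h_{ij}(\tilde u)}\Delta+\frac92LC_\nu\zeta .$$
By Lemma 3(a) and the definition of $h_{ij}$, with $\rho_1=1$ and $\rho_{\ell'}=\rho_{\ell'}(\tilde u)$ otherwise,
$$\frac{h_{ij}(\tilde u)}{\gamma\Delta}\le\sum_{\ell'\le\ell}\ \sum_{n\in\{i,j\}}p_{\ell',n}\big(\sqrt{v_n}-\sqrt{\rho_{\ell'}\tilde u_n}\big)^2 .$$

**Step 3: Summing.** The pairs are disjoint, so the last right-hand sides add up to at most $S_\kappa(\tilde u)$. Lemma 11 and (10) yield
$$\mathrm{Reg}_\kappa(a)\le5\sum_\ell\Delta_{\ell,a_\ell}+\big(162L^2\gamma+\tfrac92Lk\big)C_\nu\zeta+3\sum_{i=1}^mH_i(\hat v)+6\bar\beta\sum_\ell\sqrt{H_{a_\ell}(\hat v)} .$$
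Lemmas 3(b) and 10 give $\sum_iH_i(\hat v)\le5\gamma C_\nu\mathbb E_\mu D_1(u)\le5\gamma C_\nu\zeta$, because $D_1\le\min(1,S_\kappa)$. We conclude using $k\le\gamma$. ∎

### B.4 Proof of Lemma 5

(a) Condition on the past, on $x_t$, on $e_t$ and on whether the round is a swap round. For $u\in[\nu,1]^m$, let $Y(u)=\exp(-\frac12(\mathcal L_t(u)-\mathcal L_t(v)))$. It is a product over slots.

If item $i$ is in slot 1, the first factor has mean
$$(1-v_i+\sqrt{u_iv_i})\,e^{(v_i-u_i)/2}\le e^{-H_i(u)/2}\le1-H_i(u)/3 .$$

In a round without a swap, reveal $(a_1,c_1),(a_2,c_2),\dots$ in order. Given the earlier pairs, $a_\ell$ has law $p_\ell$, and $D_\ell(u)$ is determined. For $\ell\ge2$, the factor is $(\rho_\ell u_{a_\ell}/v_{a_\ell})^{c_\ell/2}$. Its conditional mean is
$$1-e_\ell\Big(\langle p_\ell,v\rangle-\sum_ip_{\ell,i}\sqrt{\rho_\ell u_iv_i}\Big)=1-e_\ell D_\ell(u)/2 .$$
Therefore $\mathbb E[Y\exp(X/3)]\le1$ for $X=\sum_\ell e_\ell D_\ell(u)$. In a swap round, the same inequality holds with the constant $X=\mathbb E_a\frac1k\sum_\ell H_{a_\ell}(u)\le1$. In both cases, AM–GM gives
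$$\mathbb E\sqrt Y\le\tfrac12\mathbb E\big[Y\exp(X/3)+\exp(-X/3)\big]\le1-\tfrac18\mathbb E\min(1,X).$$

The increments of $\ell\mapsto\min(1,S_\ell)$, with $S_0=0$, are at most $D_\ell$ and sum to at most one. In a round without a swap, it follows that
$$\min(1,X)\ge\sum_\ell e_\ell\big(\min(1,S_\ell)-\min(1,S_{\ell-1})\big).$$
Given the past and $x_t$, the vector $e_t$ is independent of the draft. Averaging over it turns the right-hand side into $\sum_\kappa(b_\kappa-b_{\kappa+1})\min(1,S_\kappa)$. Hence $Q_t=\mathbb E_{u\sim\mu_t}\sqrt{Y(u)}$ satisfies
$$\mathbb E\ln Q_t\le\mathbb E[Q_t]-1\le-\tfrac18\mathbb E[(1-\alpha)I_t+\alpha J_t].$$
Finally, the product telescopes:
$$\prod_tQ_t=\frac1{|\mathcal F|}\sum_{u\in\mathcal F}\exp\Big(-\frac14\sum_t\big(\mathcal L_t(u(x_t))-\mathcal L_t(v(x_t))\big)\Big)\ge\frac1N .$$
This proves $\mathcal E_T\le8\ln N$.

(b) In a round without a swap, the expected excess loss of $\hat v$ is $\mathbb E_a\sum_\ell b_\ell\sum_ip_{\ell,i}\mathrm{kl}(v_i,\rho_\ell\hat v_i)$, with $\rho_1=1$. By (8), it is at least $\mathbb E_a\sum_\ell b_\ell D_\ell(\hat v)\ge I_t$. In a swap round, it is $\mathbb E_a\frac1k\sum_\ell\mathrm{kl}(v_{a_\ell},\hat v_{a_\ell})\ge J_t$. ∎

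**Remark (Infinite classes).** The loss is $2k$-Lipschitz in $\ln u$ for the supremum norm. If $\mathcal F$ only contains a function whose logarithm is uniformly within $1/(kT)$ of $\ln v$, the proof gives $\mathcal E_T\le8\ln N+4$. For bounded linear models in dimension $d$, a cover thus gives $\mathcal E=O(d\ln(kT/\nu))$.

### B.5 Proof of Theorem 6

The condition on $T$ ensures that $m\le\gamma\le T$ and $\alpha\le1/2$. In particular, $\mathbb E\sum_tI_t\le2\mathcal E$. A swap leaves the set of displayed items unchanged and adds at most 4 to the scalar regret. By (3), Lemma 4 and Lemma 3(c),
$$R^{\rm scal}_T\le\frac{5mT}\gamma\ln(5eT^2)+400L^2C_\nu\gamma\mathcal E+6\bar\beta M_T+4\alpha T .$$
If $\beta=0$, the last two terms vanish. Otherwise, Cauchy–Schwarz and Lemma 10 give
$$\bar\beta M_T\le\bar\beta k\sqrt{C_\nu T\,\mathbb E\textstyle\sum_tJ_t}\le\bar\beta k\sqrt{C_\nu T\mathcal E/\alpha}=\sqrt{C_\nu}\,\alpha T .$$
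Substituting into Lemma 2 proves the theorem. ∎

## C Proofs of Section 4

### C.1 A family of hard instances

Let $g\in\mathbb R^m$ satisfy $\max g-\min g\le1/4$, and let $1\le n\le k-1$. Let $\{o\}$, $A$ and $B$ be disjoint sets of items with $|A|,|B|\ge n$. Suppose that $g$ equals $\max g$ on $B$ and $\max g-\delta$ on $A$, where $\delta>0$. For an integer $d\ge1$ and $\xi\in(0,1]$, define
$$\varepsilon=\Big(\frac d{\xi\delta nT}\Big)^{1/3},\qquad z_\varepsilon=\mathbf 1_{\{o\}}+\frac{n\,\mathbf 1_A}{4(1+\varepsilon)|A|}+\frac{n\,\mathbf 1_B}{4(1-\varepsilon)|B|}.$$

**Lemma 12.** *Assume that $\varepsilon\le1/8$ and $\varepsilon\delta n\le1/4$. Assume also that $g$ is a supergradient of $\phi$ at $z^\circ=\xi z_\varepsilon+(1-\xi)z'$ for some $z'\in\mathcal Z$. Then there are $2^d$ instances on one of which any given learner has*
$$\mathbb E[R_T]\ge\frac{\varepsilon\xi\delta n}{250}=\frac1{250}\Big(\frac{\xi^2\delta^2n^2d}T\Big)^{1/3}.$$

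*Proof.* **Step 1: Construction.** Instances are indexed by $\sigma\in\{\pm1\}^d$. There are $2d$ contexts $(h,\tau)\in[d]\times\{\pm1\}$, each of probability $\xi/(2d)$. In context $(h,\tau)$, let $\chi=\tau\sigma_h$ and
$$v_o=1,\qquad v_i=(1+\chi\varepsilon)\big(\tfrac14+\delta\mathbb 1\{i\in A\}\big)\quad(i\ne o).$$
Slots $2,\dots,n+1$ are examined independently with probability $b=1/(2(1+\chi\varepsilon))\in[4/9,4/7]$. Later slots are never examined. All values are at least $7/32>\nu$.

The remaining probability $1-\xi$ goes to contexts that do not depend on $\sigma$. Write $z'$ as a convex combination of vectors $\mathbf 1_S$, and give each $S$ a context with proportional probability. In that context, exactly the first $|S|$ slots are examined, and values equal $1$ on $S$ and $1/4$ elsewhere.

**Step 2: Linearization.** Consider the scores $q=v+g$. In context $(h,\tau)$, they are constant on $A$ and on $B$, with
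$$q_A-q_B=\chi\varepsilon\delta,\qquad q_o-\max(q_A,q_B)\ge1-\tfrac14-\tfrac9{32}-\tfrac1{32}=\tfrac7{16}.$$
Every other item has score at most $q_B$.

The following policy therefore maximizes the scalar reward. In context $(h,\tau)$, it shows $o$, followed by $n$ uniformly random items of $A$ if $\chi=1$ and of $B$ if $\chi=-1$. In context $S$, it shows $S$ first. Its mean exposure is $z^\circ$ for every $\sigma$. Since $\phi(z)\le\phi(z^\circ)+\langle g,z-z^\circ\rangle$, the quantity $T\,\mathbb E[R_T]$ is at least the scalar regret for the scores $q$.

Call a round in context $(h,\tau)$ *informative* if $a_1\ne o$. Its scalar regret is at least $(1-b)\cdot7/16\ge3/16$. Let $W$ be the fraction of slots $2,\dots,n+1$ holding items outside $A$ if $\chi=1$, and inside $A$ if $\chi=-1$. The scalar regret of the round is at least $b\varepsilon\delta nW$. This is immediate when $a_1=o$, and holds otherwise because $b\varepsilon\delta n\le1/7$.

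**Step 3: Information.** Let $\sigma$ and $\sigma'$ differ only in coordinate $h$. Click distributions differ only in informative rounds with context $(h,\pm1)$. In such a round, they differ only in slot 1 and in the slot holding $o$.

For Bernoulli laws, $\mathrm{KL}(p,p')\le(p-p')^2/(p'(1-p'))$. The two slots thus contribute at most $\frac{256}{49}\varepsilon^2$ and $\frac{49}{12}(\frac{64}{63})^2\varepsilon^2$, for a total below $10\varepsilon^2$.

Let $G_h(\sigma)$ be the expected scalar regret accumulated in the contexts $(h,\pm1)$. If under $\sigma$ the expected number of informative rounds in these contexts exceeds $1/(20\varepsilon^2)$, then $G_h(\sigma)\ge3/(320\varepsilon^2)$.

Otherwise, by the chain rule and Pinsker's inequality, the laws of the history under $\sigma$ and $\sigma'$ are within $1/2$ in total variation. For a given context $(h,\tau)$ and ranking, the two values of $W$ sum to one. Since each new context is independent of the history,
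$$G_h(\sigma)+G_h(\sigma')\ge\frac49\varepsilon\delta n\cdot\frac{\xi T}d\cdot\frac12=\frac2{9\varepsilon^2}.$$

In both cases $G_h(\sigma)+G_h(\sigma')\ge3/(320\varepsilon^2)$. Summing over $h$ and averaging over $\sigma$ gives a scalar regret of at least $3d/(640\varepsilon^2)\ge\varepsilon\xi\delta nT/250$. ∎

### C.2 Proofs of Theorem 7 and Corollary 8

*Theorem 7.* Let $z^\circ$ be the given interior point. Take $n=d=1$. Let $A$ and $B$ consist of a minimizer and a maximizer of $g$, and let $o$ be a third item. For a small fixed $\xi>0$, the point $z'=(z^\circ-\xi z_\varepsilon)/(1-\xi)$ lies in $\mathcal Z$ for all $\varepsilon\le1/8$. Lemma 12 then applies for all large $T$. ∎

*Corollary 8(a).* Fix a total exposure in $(1,k)$, and maximize $\phi(z)-\langle g_0,z\rangle$ over the corresponding slice of $\mathcal Z$, where $g_0$ is nonconstant. As $g_0\to0$, maximizers converge to the equal-exposure vector, so they are eventually interior to $\mathcal Z$. The optimality condition provides a supergradient of $\phi$ equal to $g_0$ plus a constant vector.

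*Corollary 8(b).* Suppose that all supergradients at interior points are constant vectors. Then $\phi$ agrees at any two interior points with the same total, and by continuity it depends only on the total throughout $\mathcal Z$. Hence, if $\phi$ is not a function of the total, it has a nonconstant supergradient at an interior point. The coordinates of that supergradient differ by at most $2\beta\le1/4$. Theorems 6 and 7 then give $\Theta(T^{-1/3})$.

If $\phi$ is a function of the total, the learner has no influence on it, and its fluctuations contribute at most $\beta k/\sqrt T$ to the regret. It remains to apply Theorem 6 to the objective $\sum_iy_i$. ∎

### C.3 Proof of Theorem 9

(a) Partition $[m]$ into $\{o\}$, $A$ and $B$, with $|A|=n=k-1$ and $|B|=m-k\ge2n$. For every $z$,
$$\mathrm{Gini}(z)\ge\frac1m\Big(\sum_{j\ne o}(z_o-z_j)+\sum_{i\in A,\,j\in B}(z_i-z_j)\Big).$$
Equality holds when $z$ is constant on $A$ and on $B$ with $z_o\ge z_A\ge z_B$, which is the case for $z_\varepsilon$ when $\varepsilon\le1/8$. At such points, $-\beta\,\mathrm{Gini}$ has the supergradient
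$$g_o=-\beta\frac{m-1}m,\qquad g_A=-\beta\frac{m-k-1}m,\qquad g_B=\beta\frac km .$$
Here $\max g-\min g\le2\beta\le1/4$ and $\delta=\beta(m-1)/m$, so $\beta k/4\le\delta n\le\beta k$.

Apply Lemma 12 with $\xi=1$ and $d=\lfloor\log_2N\rfloor$. The condition $\varepsilon\le1/8$ follows from $\beta kT\ge2048d$. The condition $\varepsilon\delta n\le1/4$ follows from $T\ge T_0\ge64\beta^2k^2d$.

(b) Let $b_2=0$, and use $d=\lfloor\ln N/\ln m\rfloor$ equally likely contexts. In each context, one uniformly chosen item has value $1/2+\varepsilon$ and the others have value $1/2$, where $\varepsilon^2=dm/(32T)\le1/16$.

Fix a context $x$ and the best items of the other contexts. Compare with the null instance in which all values at $x$ equal $1/2$. The divergence from it to the instance with best item $j$ is at most $4\varepsilon^2$ times the expected number of null rounds with $x_t=x$ and $a_{t,1}=j$. These numbers average to $T/(dm)$ over $j$.

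By Pinsker's and Jensen's inequalities, at any round with context $x$ the best item is first with average probability at most $1/m+\sqrt{2\varepsilon^2T/(dm)}\le3/4$. The average regret is thus at least $\varepsilon/4$.

(c) Form $J=\lfloor m/k\rfloor$ disjoint groups of $k$ items, with one equally likely context per group. All slots are examined. In context $x$, the items of group $x$ have value $1$ and the others have value $1/4$. Let $f=\sum_i\min(y_i,1/J)$, where the sum is over grouped items, so that $f^*=k$.

Let $n_x$ count the occurrences of context $x$, and let $\Gamma=k\sum_x\mathbb E(T/J-n_x)_+$. Let $O$ be the expected number of displays of items outside the current group. Counting all clicks gives $T\,\mathbb E[R_T]\ge3O/4$. An item of group $x$ gets at most $n_x$ clicks in its own context, so also $T\,\mathbb E[R_T]\ge\Gamma-O/4$. Hence $T\,\mathbb E[R_T]\ge3\Gamma/4$.

The binomial variable $n_x$ has variance $s^2\ge T/(2J)\ge1$ and fourth central moment at most $4s^4$. Hölder's inequality gives $\mathbb E|n_x-T/J|\ge s/2$. Therefore $\Gamma\ge kJs/4=\Omega(\sqrt{mkT})$. ∎
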